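\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{\bf The Follow-Up Principle: Adjusting Only for the Tests Performed When Promising Results Trigger Independent Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering principle uses constraints in the sample space to replace a family of hypotheses by smaller, fixed sub-families. We show that under independence the adjustment can be confined to one random sub-family, the hypotheses actually tested. Suppose that the true null $p$-values are independent of each other and of the remaining ones, that decisions to test further hypotheses use only results already obtained, and that smaller $p$-values can only enlarge the tested family. Then the Holm, Hochberg and Hommel procedures, applied to the final family as if it had been prespecified, strongly control the familywise error rate. The follow-up rule need not be known. More generally, for symmetric monotone local tests of exact size, we give a necessary and sufficient condition for closed testing to remain valid, and we verify it for the Simes, Tippett, Fisher and Stouffer tests. With positively regression dependent endpoints inside independent experiments, Holm's procedure has error rate at most $-\log(1-\alpha)$. Under independence, the Benjamini--Hochberg procedure keeps its level if the rule does not distinguish among $p$-values below $\alpha$, whereas its worst false discovery rate over all the rules is asymptotic to $\alpha\log(1/\alpha)$ as $\alpha\to0$.
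\end{abstract}

\newpage
\section{Introduction}

A multiplicity adjustment starts from a family of hypotheses, and in many studies the family is itself an outcome of the data. A promising result leads to further experiments, and a disappointing one closes a line of inquiry. Three approaches to error control are established for this situation. The first adjusts for a structure that contains every hypothesis that might be tested, as in gate-keeping \citep{DTW08} and in testing on trees and graphs \citep{Mein08,RCWJ19}. The second conditions on the selected family, and requires $p$-values that are valid given the selection \citep{BGH10,GS24}. The third distributes the level over an open-ended stream of hypotheses, keeping part of it for tests that may never be performed \citep{TR21,FBB24,dH26}.

The covering principle of \citet{LZ17} belongs to the first group. It shows that a constraint in the sample space, namely that some rejections must precede others, reduces the families over which one has to adjust. Its sub-families are fixed in advance, however, and they can be far larger than the part of the hierarchy that the data reach. It is natural to ask whether the reduction can be pushed to the set of tests actually performed. The closure principle \citep{MPG76} does not justify this. The true hypotheses in that set have been chosen with the help of their own $p$-values, which are not valid conditionally on the choice.

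In this article we prove that, for independent tests, the reduction is valid whenever better results can only lead to more tests. We call this the follow-up principle. The usual critical values need no change, and a result need not be confirmed by the final analysis in order to trigger a follow-up. The principle holds for some local tests and fails for others, and among symmetric monotone tests of exact size we determine exactly which. The proof has two main parts: an urn argument that reduces every follow-up rule to the addition of a single $p$-value, and a stochastic ordering between the Simes tests of $k$ and $k+1$ hypotheses.

The closest earlier results concern a single parameter. Our monotonicity condition is an analogue, for sets of hypotheses, of the optimistic sampling of \citet{SRR19,SRR20}. They, and \citet{NTTZ18} before them, determined the sign of the bias of a sample mean under such sampling. \citet{CDL04} showed that increasing the sample size after a sufficiently promising interim result does not inflate the level of a normal test. \citet{Yek08} bounded the false discovery rate, up to a multiplicative factor, for a particular top-down procedure on a tree of independent tests. We know of no earlier result that justifies unmodified closed testing on a family produced by a general monotone follow-up rule.

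Section \ref{S:fp} states the principle, together with results for correlated endpoints and for the false discovery rate. Section \ref{S:app} gives applications and shows what happens when the assumptions are removed. Section \ref{S:disc} discusses the scope of the results. The theorems are proved in the Appendix.

\section{The Follow-Up Principle}\label{S:fp}

Let $N=\{1,\dots,n\}$ index all hypotheses that might be tested, and let $N_0\subseteq N$ index the true ones. Let $P_i$ be the $p$-value that the test of $H_i$ gives if it is performed, and put $P=(P_1,\dots,P_n)$. For $A\subseteq N$ write $P_A=(P_i:i\in A)$ and $H_A=\bigcap_{i\in A}H_i$. Inequalities between vectors are coordinatewise, and all functions are Borel measurable. We always assume that $\Pr(P_i\le t)\le t$ for $i\in N_0$ and $0\le t\le 1$. Our independence assumption is the following.
\begin{enumerate}
\item[(I)] The $P_i$, $i\in N_0$, are mutually independent, and $P_{N_0}$ is independent of $P_{N\setminus N_0}$.
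\end{enumerate}

A \emph{follow-up plan} is a map $S$ from $[0,1]^N$ to the subsets of $N$ with two properties.
\begin{enumerate}
\item[(F1)] If $q_i=p_i$ for all $i\in S(p)$, then $S(q)=S(p)$.
\item[(F2)] If $q\le p$, then $S(q)\supseteq S(p)$.
\end{enumerate}
We call $S=S(P)$ the \emph{opened family} and put $S_0=S\cap N_0$. Property (F1) says that unperformed tests have no influence. Property (F2) says that stronger evidence never cancels a test.

Plans arise as follows. Give each hypothesis an opening condition on the results obtained so far, of a kind that remains satisfied when more results are added or observed $p$-values are lowered. Open every hypothesis whose condition is met, and repeat until none is left. This process reads only opened $p$-values, which gives (F1), and induction on the rounds gives (F2). For example, a parallel gate with threshold $\lambda$ and gatekeepers $J$ is
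\[
\{i\in S\}=\bigcup_{j\in J}\{j\in S,\ P_j\le\lambda\}.
\]
This is a covering relation as in \citet{LZ17}, imposed on the region where a hypothesis is tested instead of the region where it is rejected.

Fix $0<\alpha<1$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. A \emph{sequence of local tests} consists of symmetric nonincreasing functions $\phi_k:[0,1]^k\to\{0,1\}$, $k\geq1$, with $\E\phi_k(U_1,\dots,U_k)=\alpha$. We call the sequence \emph{diluting} if
\begin{equation}\label{dil}
\E\big[h(U_1,\dots,U_k)\,\phi_{k+1}(U_1,\dots,U_{k+1})\big]\le
\E\big[h(U_1,\dots,U_k)\,\phi_k(U_1,\dots,U_k)\big]
\end{equation}
for every $k\ge1$ and every symmetric nonincreasing $h:[0,1]^k\to[0,1]$. The \emph{closed test on the opened family} rejects $H_A$, for $\emptyset\ne A\subseteq S$, when $\phi_{|B|}(P_B)=1$ for all $B$ with $A\subseteq B\subseteq S$.

\begin{theorem}[Follow-up principle]\label{Th1}
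For a sequence of local tests, the following are equivalent.
\begin{enumerate}[(a)]
\item The sequence is diluting.
\item For every $n$, every follow-up plan and every distribution satisfying (I), the closed test on the opened family rejects some $H_A$ with $A\subseteq N_0$ with probability at most $\alpha$.
\end{enumerate}
In that case, for every plan and every distribution satisfying (I),
\begin{equation}\label{local}
\Pr\big(S_0\neq\emptyset,\ \phi_{|S_0|}(P_{S_0})=1\big)\le\alpha .
\end{equation}
\end{theorem}

Condition (\ref{dil}) involves no plan. It compares two ways of conditioning $k$ null $p$-values: on their being significant by themselves, and on their being significant together with one more. It asks that their order statistics be stochastically larger in the second case. The next theorem shows that the classical tests have this property. Write $u_{(1)}\le\dots\le u_{(k)}$ for the ordered coordinates of $u$.

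\begin{theorem}\label{Th2}
For every $0<\alpha<1$, the following sequences are diluting.
\begin{enumerate}[(i)]
\item The Simes tests, which reject if $u_{(r)}\le r\alpha/k$ for some $r$.
\item The Tippett tests, which reject if $u_{(1)}\le 1-(1-\alpha)^{1/k}$.
\item The size-$\alpha$ tests that reject if $\sum_{i=1}^k g(u_i)\ge c_k$, where $g$ is continuous and strictly decreasing on $(0,1)$ and $g(U_1)$ has a log-concave density.
\end{enumerate}
\end{theorem}

Part (iii) includes Fisher's test, $g(u)=-\log u$, and Stouffer's test, $g(u)=\Phi^{-1}(1-u)$. At $0$ and $1$ we define $g$ by its limits, with $\infty-\infty=-\infty$.

The procedure of \citet{Homm88} is the closure of the Simes tests, and its rejections include those of \citet{Hoch88} and \citet{Holm79}. The Holm--\v{S}id\'ak procedure is the closure of the Tippett tests. The bounds of \citet{GS11} hold whenever no true intersection is rejected. Theorems \ref{Th1} and \ref{Th2} therefore give the following.

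\begin{corollary}\label{Cor}
Under (I) and any follow-up plan, the Bonferroni, Holm, Holm--\v{S}id\'ak, Hochberg and Hommel procedures applied to the opened family strongly control the familywise error rate at level $\alpha$. Moreover, for the closed test based on any sequence in Theorem \ref{Th2}, with probability at least $1-\alpha$,
\[
|A\cap N_0|\le\max\{|B|: B\subseteq A,\ B=\emptyset\text{ or $H_B$ is not rejected}\}
\quad\text{for all }A\subseteq S .
\]
\end{corollary}

The resulting method has two steps.

\emph{Step 1}. Follow up the results until the plan asks for no further test.

\emph{Step 2}. Apply the chosen procedure to all $p$-values obtained, with $|S|$ as the number of hypotheses.

Step 2 uses neither $n$ nor the plan. The plan may also depend on randomness independent of $P$, as one sees by conditioning on it. If a protocol imposes gate-keeping constraints on the final decisions, rejections that violate them can be deleted without increasing the familywise error rate.

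Endpoints measured in the same experiment are usually correlated. For Holm's procedure, positive dependence of this kind costs very little, and weights can be allowed. Fix weights $w_i>0$ and write $w(A)=\sum_{i\in A}w_i$. The weighted Holm procedure is the closed test whose local test rejects $H_A$ if $P_i\le\alpha w_i/w(A)$ for some $i\in A$.

\begin{theorem}\label{Th3}
Let $N$ be partitioned into blocks with mutually independent vectors of $p$-values, and let $S$ be a follow-up plan whose values are unions of blocks. For each block $B$, each $i\in B\cap N_0$ and each increasing set $D$, suppose that $\Pr(P_B\in D\mid P_i=t)$ is nondecreasing in $t$. Then the weighted Holm procedure at level $\alpha$, applied to the opened family, has familywise error rate at most $-\log(1-\alpha)$.
\end{theorem}

The condition within blocks is the positive regression dependence of \citet{BY01}. It holds for one-sided normal tests with nonnegative correlations. A nominal level of $0.0487$ thus guarantees an error rate below $0.05$.

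The false discovery rate (FDR) behaves differently. On the opened family, the procedure of \citet{BH95} rejects the $R$ hypotheses with the smallest $p$-values, where $R$ is the largest $r$ whose $r$th smallest $p$-value is at most $r\alpha/|S|$, or $0$ if there is none. If $V$ of them are true, then $\mathrm{FDR}=\E[V/\max(R,1)]$.

\begin{theorem}\label{Th4}
Assume (I), and apply the Benjamini--Hochberg procedure at level $\alpha$ to the opened family of a follow-up plan.
\begin{enumerate}[(a)]
\item If $S(p)$ is always unchanged when every $p_i$ is replaced by $\max(p_i,\alpha)$, then $\mathrm{FDR}\le\alpha$.
\item For every plan, $\mathrm{FDR}\le\alpha+\alpha\log(1/\alpha)$.
\item For every integer $L\ge1$ with $(L+1)\alpha<1$, the supremum of the FDR over all $n$, plans and distributions satisfying (I) is at least
\[
\alpha\,\{1-(L+1)\alpha\}\sum_{j=1}^L\frac1j .
\]
Consequently this supremum is $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$.
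\end{enumerate}
\end{theorem}

Part (a) covers every system of serial and parallel gates whose thresholds are at least $\alpha$. Part (c) shows that some restriction is needed: at $\alpha=0.05$, the choice $L=5$ gives an FDR above $0.079$. Part (b) combines Theorems \ref{Th1} and \ref{Th2} with the FDR-linking argument of \citet{Su18}. Su obtained the same order of inflation for a fixed family by letting the non-null $p$-values depend adversarially on the null ones. In our construction all $p$-values are independent, and only the size of the family reacts to the data.

\section{Applications of the follow-up principle}\label{S:app}

The first two examples illustrate the reduction in multiplicity. The last three show that none of monotonicity, independence and the dilution condition can simply be dropped.

\textbf{Example 1:} Hypotheses are placed on a complete binary tree with levels $0,\dots,20$, and each has its own independent experiment. The root is opened, and the children of an opened node are opened if its $p$-value is at most $0.1$. Suppose that the false hypotheses are the $21$ nodes on one path from the root to a leaf. Twenty subtrees of true hypotheses hang from this path, and each contributes on average at most $\sum_{l\ge0}0.2^l=1.25$ opened nodes. Hence $\E|S|\le46$. By Jensen's inequality, the threshold $\alpha/|S|$ permitted by Corollary \ref{Cor} has mean at least $\alpha/46$.

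For comparison, apply the covering principle with the constraint that a child is rejected only if its parent is. One of the resulting sub-families contains all $2^{20}$ leaves, and Holm's procedure on it starts at $\alpha/2^{20}$. That procedure remains valid under arbitrary dependence, while ours uses the independence of the experiments.

\textbf{Example 2:} Ten treatments are each examined in an initial study with two endpoints. If either $p$-value of a treatment is at most $0.1$, three further studies of it are run, each with two endpoints. All studies use separate patients, including separate controls, and one-sided normal tests with nonnegative correlations. There are $80$ potential hypotheses. If two treatments are followed up, then $32$ are opened. By Theorem \ref{Th3}, running Holm's procedure on the opened hypotheses alone, at nominal level $0.0487$, controls the familywise error rate of the whole program at $0.05$.

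\textbf{Example 3:} Consider a procedure that rejects $H_i$ whenever $P_i\le t_{|S|}$. Open independent uniform $p$-values one at a time, and stop at the first $k$ with $P_k\le t_k$, or at $n$. This rule satisfies (F1) but not (F2), and its error rate is at least $1-\prod_{k\le n}(1-t_k)$. For $t_k=\alpha/k$ this tends to one. Validity under (F1) alone therefore requires $\sum_k t_k\le-\log(1-\alpha)$, whereas under (F1) and (F2) the Bonferroni thresholds suffice.

\textbf{Example 4:} Let $X_1,\dots,X_m$ be independent standard normal statistics, all opened and tested in the upper tail. Put $k=\lfloor m/2-m^{2/3}\rfloor$. For each $k$-subset $A$, add a true hypothesis with statistic $Z_A=k^{-1/2}\sum_{j\in A}X_j$, and open it if $X_j>0$ for all $j\in A$. This is a follow-up plan, and all correlations are nonnegative. With probability tending to one, the number of positive $X_j$ lies between $k$ and $k+3m^{2/3}$, so that
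\[
|S|\le m+m^{3m^{2/3}}=e^{o(m)}.
\]
Given the signs, the positive $X_j$ are independent half-normal variables with mean above $1/2$. With probability tending to one, the first $k$ of them therefore give $Z_A>\sqrt k/2$ and a $p$-value below $e^{-k/8}$. The error rate of the Bonferroni procedure on $S$ tends to one. Thus positive dependence cannot replace independence between a result and its follow-up.

\textbf{Example 5:} The median test rejects if $u_{(\lceil k/2\rceil)}\le c_k$. Here $2c_2-c_2^2=\alpha=3c_3^2-2c_3^3$, which implies $c_2<c_3$. Open two independent uniform $p$-values, and open a third if both are at most $c_3$. The median test of the opened family then rejects with probability $\alpha+(c_3-c_2)^2$, which is $0.062$ when $\alpha=0.05$. This sequence is not diluting.

\section{Closing Remarks}\label{S:disc}

The covering principle removes the multiplicity between hypotheses that are ordered by a hierarchy. Under independence, the follow-up principle removes the multiplicity of all hypotheses that were never reached. It leaves the critical values as they are for a fixed family, and because a fixed family is itself a plan, the bound (\ref{local}) is attained. It also applies when the follow-up rule was never written down, provided that the rule satisfies (F1) and (F2) and that every test performed is reported.

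The guarantee has definite limits. It concerns one analysis, made when the plan is complete. It is an average over the families that might have been opened; the error rate conditional on a long series of follow-ups can be much larger, as \citet{tSG19} show for meta-analysis. Rules under which hypotheses compete, such as following up only the best treatment, violate (F2). The results decide which experiments are run, but not how each is designed. Finally, we have not determined whether the bound in Theorem \ref{Th3} can be lowered to $\alpha$, or whether a similar bound holds for Hommel's procedure with correlated endpoints.

\section{Appendix}\label{Appx}

\subsection*{An urn lemma}

Fix a plan $S$. For $A\subseteq N$, let $p^A$ equal $p$ on $A$ and $1$ elsewhere. Once the values $p_A$ have been assigned, we call the indices in $S(p^A)\setminus A$ \emph{pending}. A \emph{run} starts from $A=\emptyset$ and repeatedly assigns a value to one pending index. It is \emph{complete} when no index is pending. If a run has assigned values on $A$, and $p$ is any vector with those values on $A$, then
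\begin{equation}\label{run}
A\subseteq S(p),\ \text{ all pending indices lie in }S(p),\ \text{ and the run is complete iff }S(p)=A .
\end{equation}
Indeed, $p\le p^B$ for every $B$, so (F2) puts every index that is pending at any stage in $S(p)$. This gives the first two assertions, and shows that $S(p)=A$ implies completeness. Conversely, if the run is complete, then $S(p^A)\subseteq A$. Thus $p$ agrees with $p^A$ on $S(p^A)$, and (F1) gives $S(p)=S(p^A)\subseteq A$.

Now take an urn with balls labelled $1,\dots,k$, carrying values $y_1,\dots,y_k\in[0,1]$. The balls are drawn in uniformly random order. Before each draw, a \emph{strategy} selects a pending index as a function of the labels already drawn, and that index receives the value of the next ball. The process ends when the run is complete or the urn is empty. Let $h_k(y)$ be the probability that it ends with an incomplete run.

\begin{lemma}\label{urn}
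The function $h_k$ does not depend on the strategy. It is symmetric and nonincreasing.
\end{lemma}

The first assertion is in the spirit of the order independence of growth models in \citet{DF91}. It is needed because lowering one value may change the order in which all later hypotheses are examined.

\medskip\noindent\emph{Proof.} Consider a set $A$ and an injection $\sigma:A\to\{1,\dots,k\}$. Let $p$ equal $y_{\sigma(i)}$ at $i\in A$ and $1$ elsewhere. Call $(A,\sigma)$ \emph{terminal} if $S(p)=A$. By (\ref{run}), a complete run produces a terminal pair.

Conversely, fix a strategy and a terminal pair. As long as a run agrees with $\sigma$ and has not exhausted $A$, (\ref{run}) shows that it is incomplete and that the index $i$ selected next lies in $A$. It continues to agree with $\sigma$ exactly when the next label is $\sigma(i)$. When $A$ is exhausted the run is complete. Hence exactly one sequence of $|A|$ labels produces $(A,\sigma)$, and
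\[
1-h_k(y)=\sum_{(A,\sigma)\text{ terminal}}\frac{(k-|A|)!}{k!}.
\]
The right side is symmetric in $y$ and does not involve the strategy.

Let $y'\le y$, and fix a strategy for $y$. For $y'$, select the same indices as the run for $y$ with the same labels, for as long as that run is incomplete, and continue arbitrarily afterwards. This is a legitimate strategy: by (F2), an index pending in the run for $y$ is also pending in the run for $y'$. For the same reason, if the run for $y$ is incomplete after $k$ draws, so is the run for $y'$. Since $h_k(y')$ may be computed with this strategy, $h_k(y')\ge h_k(y)$. \done

\subsection*{Proof of Theorem \ref{Th1}}

Assume (a). If the closed test rejects $H_A$ with $A\subseteq N_0$, then $\emptyset\neq A\subseteq S_0\subseteq S$, so $\phi_{|S_0|}(P_{S_0})=1$. It therefore suffices to prove (\ref{local}).

Case I: all hypotheses are true and their $p$-values are uniform. If $S(p)$ is empty for one $p$, then it is always empty by (F1), and there is nothing to prove. Otherwise $M=|S(P)|\ge1$. Reveal the coordinates of $P$ one at a time, always choosing the smallest pending index, and after the run is complete reveal the rest in increasing order of index. Let $X_1,\dots,X_n$ be the values in the order revealed. Each index is new and is determined by the earlier values, so the $X_k$ are independent and uniform. By (\ref{run}), $X_1,\dots,X_M$ are the $p$-values of the opened family. Writing $\phi_k$ for $\phi_k(X_1,\dots,X_k)$, we have
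\[
\phi_M=\phi_1+\sum_{k=1}^{n-1}\ind\{M>k\}\,(\phi_{k+1}-\phi_k).
\]
The indicator $\ind\{M>k\}$ is a function of $X_1,\dots,X_k$. Its average over the $k!$ orderings of these values is $h_k(X_1,\dots,X_k)$. Reordering them changes neither $\phi_{k+1}-\phi_k$ nor the joint distribution. Hence
\[
\E\phi_M=\alpha+\sum_{k=1}^{n-1}\E\big[h_k(X_1,\dots,X_k)\,(\phi_{k+1}-\phi_k)\big].
\]
By Lemma \ref{urn} and (\ref{dil}), every term of the sum is nonpositive.

Case II: the general case. Condition on $P_{N\setminus N_0}$. By (I), we may take $P_i=F_i^{-1}(U_i)$ for $i\in N_0$, where $F_i^{-1}$ is the quantile function of $P_i$. This function is nondecreasing, and $F_i^{-1}(u)\ge u$ because $F_i(t)\le t$. Regarded as a function of $U_{N_0}$, the set $S_0$ is a plan on $N_0$. It satisfies (F1) because the other coordinates are fixed, and (F2) because the quantile functions are nondecreasing. Since $\phi_{|S_0|}(P_{S_0})\le\phi_{|S_0|}(U_{S_0})$, Case I gives (\ref{local}).

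Conversely, suppose that (\ref{dil}) fails for some $k$ and $h$. As $h=\int_0^1\ind\{h>s\}\,ds$, it also fails for the indicator of some decreasing set $D=\{h>s\}$. Take $k+1$ true hypotheses with independent uniform $p$-values. Open the first $k$, and open the last if $(P_1,\dots,P_k)\in D$. This is a plan, and the closed test rejects $H_S$ with probability $\alpha+\E[\ind_D(\phi_{k+1}-\phi_k)]>\alpha$. Thus (b) fails. \done

\subsection*{Proof of Theorem \ref{Th2}}

\emph{Part (i).} For $\beta>0$, call a finite list of numbers \emph{$\beta$-clear} if, for every integer $r\ge1$, fewer than $r$ of its entries are at most $r\beta$. Equivalently, its $r$th smallest entry exceeds $r\beta$ for each $r$ up to its length. A sublist of a $\beta$-clear list is $\beta$-clear. \citet{Simes86} proved that $j$ independent uniform variables are $(\gamma/j)$-clear with probability $1-\gamma$, for $0<\gamma\le1$. By rescaling, the $\beta$-clear points of $[0,t]^j$ have volume
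\begin{equation}\label{vol}
v_j(t;\beta)=t^{j-1}(t-j\beta)_+ .
\end{equation}

Fix $k$ and put $a=\alpha/(k+1)$ and $b=\alpha/k$. Then
\begin{equation}\label{slopes}
a<\frac{a}{1-a}=\frac{\alpha}{k+1-\alpha}<b .
\end{equation}
Let $Y_1<\dots<Y_k$ be distributed as the order statistics of $U_1,\dots,U_k$ given that $(U_1,\dots,U_{k+1})$ is $a$-clear. Let $Z_1<\dots<Z_k$ be distributed as the same order statistics given that $(U_1,\dots,U_k)$ is $b$-clear. These two events are the acceptance regions of $\phi_{k+1}$ and $\phi_k$, and each has probability $1-\alpha$. Therefore (\ref{dil}) is equivalent to $\E h(Y)\ge\E h(Z)$, and it suffices to construct a coupling with $Y\le Z$.

We use successive quantile coupling \citep{Vein65}, from $j=k$ down to $j=1$, with $Y_{k+1}=Z_{k+1}=1$. Suppose that the coordinates above $j$ have been generated, with $Y_r=y_r$ for $r>j$, and that $y=y_{j+1}$ is at most $z=Z_{j+1}$. We show that the conditional distribution function of $Y_j$ lies above that of $Z_j$.

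For $t\le z$, that of $Z_j$ is $G(t)/G(z)$, where $G(t)=v_j(t;b)$. For $t\le y$, that of $Y_j$ is $K(t)/K(y)$, where $K(t)$ is the volume of the set of $(u,x)\in[0,t]^j\times[0,1]$ for which
\[
(u_1,\dots,u_j,\ y_{j+1},\dots,y_k,\ x)\quad\text{is $a$-clear}.
\]
Both denominators are almost surely positive. Since $K(y)>0$, we have $y_r>ra$ for $j<r\le k$. The conditions for this list to be $a$-clear thus separate into two groups.
\begin{itemize}
\item For $r\le j+1$, none of $y_{j+1},\dots,y_k$ is at most $ra$. These conditions say exactly that $(u,x)$ is $a$-clear. When $x>(j+1)a$, this holds if and only if $u$ is $a$-clear.
\item For $j+2\le r\le k+1$, at most $r-1$ entries other than $x$ are at most $ra$, with equality exactly when $y_{r-1}\le ra$. The $r$th condition is $x>ra$ in that event, and is void otherwise.
\end{itemize}

Case I: some condition of the second group is not void. If $\rho$ is the largest such $r$, then
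\[
K(t)=(1-\rho a)\,v_j(t;a).
\]

Case II: the second group imposes no condition, as happens when $j=k$. For $t\le(j+1)a$, the entry $x$ must exceed $(j+1)a$, so
\[
K(t)=\{1-(j+1)a\}\,v_j(t;a).
\]
For $t\ge(j+1)a$, we separate $x\le t$ from $x>t$ and use (\ref{vol}):
\begin{align*}
K(t)&=v_{j+1}(t;a)+(1-t)\,v_j(t;a)\\
&=t^{j-1}\{(1-a)t-ja\}=(1-a)\,v_j\Big(t;\frac a{1-a}\Big).
\end{align*}

In both cases $K$ is continuous. By (\ref{slopes}), on each of at most two intervals it is a positive multiple of $v_j(t;\beta)$ for some $\beta<b$. The ratio $(t-jb)/(t-j\beta)$ is increasing for $t>jb$, so $G/K$ is nondecreasing on $(jb,y]$. Consequently, for $jb<t\le y$,
\[
\frac{G(t)}{G(z)}\le\frac{G(t)}{G(y)}\le\frac{K(t)}{K(y)} .
\]
For $t\le jb$ the distribution function of $Z_j$ is zero, and for $t>y$ that of $Y_j$ is one. The required inequality therefore holds for all $t$. Generating $Y_j$ and $Z_j$ from their conditional quantile functions with one new uniform variable gives $Y_j\le Z_j$. This completes the induction.

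\medskip
\emph{Parts (ii) and (iii).} Put $T=-\min_{i\le k}U_i$ in (ii) and $T=\sum_{i\le k}g(U_i)$ in (iii). We claim that
\[
\eta(t)=\E[h(U_1,\dots,U_k)\mid T=t]
\]
is nondecreasing. In (ii), given that the minimum is $s$, the other values are distributed as independent copies of $s+(1-s)U_1$, which is nondecreasing in $s$. In (iii), we use the theorem of \citet{Efron65}: if $W_1,\dots,W_k$ are independent with log-concave densities and $f$ is bounded and coordinatewise nondecreasing, then $\E[f(W)\mid\sum_iW_i=t]$ is nondecreasing in $t$. We apply it with $W_i=g(U_i)$ and $f(w)=h(g^{-1}(w_1),\dots,g^{-1}(w_k))$.

In both cases $\phi_k=\ind\{T\ge c\}$ for some $c$, and $\E[\phi_{k+1}\mid U_1,\dots,U_k]$ is a function $e(T)$ with values in $[0,1]$. Both have mean $\alpha$. Hence
\[
\E[h\,(\phi_{k+1}-\phi_k)]=\E\big[\{\eta(T)-\eta(c)\}\{e(T)-\ind\{T\ge c\}\}\big]\le0,
\]
because the product inside the expectation is never positive. \done

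\subsection*{Proof of Theorem \ref{Th3}}

For $i\in S_0$ put $G_i=\alpha w_i/w(S_0)$. A false rejection implies that $P_i\le G_i$ for some $i\in S_0$.

Fix $i\in N_0$ in a block $B$, and condition on the other blocks. If $B$ is not opened for one value of $P_B$, then by (F1) it is not opened for any. So the event $\{i\in S\}$ is determined by the conditioning; suppose that it occurs. By (F2), $G_i$ is then a nondecreasing function of $P_B$, with finitely many values in $(0,\alpha]$.

Let $U$ be the probability integral transform of $P_i$, randomized independently at atoms. Then $U$ is uniform, $U\le P_i=F_i^{-1}(U)$ almost surely, and $P_B$ is independent of $U$ given $P_i$. Hence $\Pr(G_i\ge u\mid U=s)$ is nondecreasing in $s$, and
\[
(1-u)\Pr(G_i\ge u\mid U=u)\le\int_u^1\Pr(G_i\ge u\mid U=s)\,ds\le\Pr(G_i\ge u).
\]
It follows that
\begin{align*}
\Pr(P_i\le G_i)&\le\int_0^\alpha\Pr(G_i\ge u\mid U=u)\,du\le\int_0^\alpha\frac{\Pr(G_i\ge u)}{1-u}\,du\\
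&=\E[-\log(1-G_i)]\le\frac{-\log(1-\alpha)}{\alpha}\,\E G_i ,
\end{align*}
where the last step uses convexity. Remove the conditioning and sum over $i\in N_0$. Since $\sum_{i\in S_0}G_i\le\alpha$, the result follows. \done

\subsection*{Proof of Theorem \ref{Th4}}

We may assume that $S$ is never empty.

\emph{Part (a).} Fix $i\in N_0$ and condition on all the other $p$-values. By (F1), the event $\{i\in S\}$ does not depend on $P_i$; suppose that it occurs. Let $S^i$ and $R^i\ge1$ be the opened family and the number of rejections when $P_i$ is replaced by $0$. If $H_i$ is rejected, then $P_i\le\alpha$, so $S=S^i$ by assumption. Lowering a rejected $p$-value in a fixed family does not change the number of Benjamini--Hochberg rejections. Thus $R=R^i$ and $P_i\le\alpha R^i/|S^i|$. The conditional expectation of $\ind\{H_i\text{ is rejected}\}/\max(R,1)$ is therefore at most $\alpha/|S^i|$. By (F2), $|S^i|\ge|S|$ for every value of $P_i$. Hence
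\[
\mathrm{FDR}\le\alpha\sum_{i\in N_0}\E\frac{\ind\{i\in S\}}{|S|}\le\alpha .
\]

\emph{Part (b).} Let $Q=\min_r|S_0|P^0_{(r)}/r$, where $P^0_{(r)}$ is the $r$th smallest entry of $P_{S_0}$, and let $Q=\infty$ if $S_0$ is empty. By (\ref{local}) and Theorem \ref{Th2}(i), applied at level $x$, we have $\Pr(Q\le x)\le x$ for all $0<x<1$. We now follow \citet{Su18}. If $V\ge1$, then $P^0_{(V)}\le\alpha R/|S|$, and so $V/R\le\alpha/Q$. Therefore
\[
\mathrm{FDR}\le\int_0^1\Pr(\alpha/Q>s)\,ds\le\int_0^1\min(1,\alpha/s)\,ds=\alpha+\alpha\log(1/\alpha).
\]

\emph{Part (c).} For $m\ge2$ and $1\le j\le L$, put
\[
n_j=m+2L-1-j,\qquad t_j=\alpha j/n_j,\qquad t_0=0,\qquad \beta=(L+1)\alpha/n_L .
\]
Then $t_0<t_1<\dots<t_L<\beta$. Always open $m$ true hypotheses with independent uniform $p$-values $P_1,\dots,P_m$, and $L-1$ false hypotheses with the constant $p$-values $t_2,\dots,t_L$. There are $L-1$ further hypotheses with constant $p$-value $1$, and the $l$th of them is opened if $\min_{i\le m}P_i\le t_l$. This is a plan, and (I) holds.

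For $i\le m$ and $j\le L$, let $E_{ij}$ be the event that $t_{j-1}<P_i\le t_j$ and that the other $m-1$ uniform $p$-values are $\beta$-clear. On this event $P_i$ is the smallest of the uniform $p$-values. Hence the events are disjoint, and $|S|=n_j$ on $E_{ij}$. By (\ref{vol}),
\[
\Pr(E_{ij})\ge(t_j-t_{j-1})\{1-(L+1)\alpha\}.
\]
On $E_{ij}$, the $j$th smallest opened $p$-value is at most $t_j=\alpha j/n_j$. For $j<r\le L$, the $r$th smallest is $t_r>\alpha r/n_j$. For $1\le s\le m-1$, the $(L+s)$th smallest exceeds $s\beta\ge\alpha(L+s)/n_j$. Any remaining ones equal $1$. Thus $R=j$ and $V=1$, so
\[
\mathrm{FDR}\ge\{1-(L+1)\alpha\}\sum_{j=1}^L\frac{m(t_j-t_{j-1})}{j}.
\]
As $m\to\infty$ we have $m(t_j-t_{j-1})\to\alpha$, which gives the stated bound. Taking $L=\lfloor1/\{\alpha\log(1/\alpha)\}\rfloor$ and comparing with part (b) gives the asymptotic formula. \done

\end{document}
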